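# A Short Proof of the Cluster-Based Voltage Stability Certificate for Grid-Forming Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rathnayake and Geng showed that the linearized, decoupled voltage dynamics of a lossless network of droop-controlled grid-forming inverters can be certified one cluster at a time. If every node has positive local damping, and if in every cluster the gain products around internal cycles and along exiting paths are below one, then these dynamics are exponentially stable. Their proof establishes a network-wide small-gain criterion through MAX-preserving maps and then decomposes cycles across clusters. This paper proves the same theorem, for every partition and all admissible normalization weights, without either stage. We start at the largest entry of a non-decaying eigenvector, follow the strongest incoming channel as in Brualdi's eigenvalue theorem, and stop at the first repeated node or the first exit from the cluster. A repetition violates the cycle condition, and an exit violates the path condition. The only external fact needed is that a Hurwitz matrix generates exponential decay. Under the same damping assumption, the argument also shows that a non-decaying mode can peak only in a cluster that fails its test.

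*Key words:* Grid-forming inverters, cluster-based certification, cyclic small-gain, eigenvalue localization.

## 1 Introduction

The data describing an inverter-dominated power network are usually held by several parties, so it is useful to have stability tests that each party can run on its own part of the grid. Rathnayake and Geng [1] obtained such a test for the small-signal voltage dynamics of grid-forming (GFM) inverters. They assign a gain to each directed coupling and divide the nodes into arbitrary clusters. Each cluster checks the cycles it contains and the paths that leave it. Their main theorem states that, when all nodes are locally damped, these checks together imply exponential stability.

Cycle conditions have been studied in both control and matrix theory. Karafyllis and Jiang [2] proved a vector small-gain theorem using MAX-preserving maps, and the proof in [1] rests on their results. Duan, Jafarpour, and Bullo [3] characterized irreducible Hurwitz Metzler matrices by cycle gains, deriving sufficiency from the cyclic small-gain theorem for input-to-state stability. Dashkovskiy and Kosmykov [4] reduced small-gain conditions by aggregating gains along certain subgraphs. In matrix theory, Gershgorin [5] located eigenvalues by examining the largest entry of an eigenvector. Brualdi [6] obtained cycle conditions by moving repeatedly to the neighbor with the largest entry until a cycle closes; see also [7, Ch. 2]. Closest in form to the cluster test are the nonsingularity conditions of Kolotilina [8], which combine circuits with simple paths. There the paths are cut off at a fixed length rather than at a cluster boundary.

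This paper asks whether the cluster theorem has to be derived from a network-wide cycle criterion at all. The derivation in [1] has two stages. The first shows that the system is stable if every cycle of the whole network has gain below one. The second verifies this hypothesis by cutting each cycle at the cluster boundaries. Quoting a known cycle criterion can replace the first stage, but it leaves the second in place.

The key observation is that Brualdi's walk can be stopped at the boundary of the cluster in which it starts, provided that it starts at Gershgorin's largest entry. For an eigenvector whose eigenvalue has nonnegative real part, the gain accumulated along the walk is at least the ratio of the initial modulus to the final one. This ratio equals one around a cycle, and it is at least one along any path from the largest entry. The two ways in which the walk can stop therefore contradict the two hypotheses of the theorem, and cycles through several clusters never arise.

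The theorem is due to [1], and the largest-entry and walk techniques are classical. The contribution here is the stopping rule that combines them into a direct proof, which takes three short paragraphs. We also record two by-products, neither of which is needed for that proof: a localization of non-decaying modes, and explicit constants for the decay estimate. The separate angle-frequency theorem of [1] is not considered.

Section 2 recalls the model. Section 3 states the criterion and its by-products and compares the proofs. Section 4 works through an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Modeling and Linearization

### 2.1 Network and Node Model

*Notation:* The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A maximum over the empty set equals zero. As in [1], $\gamma_{ik}$ is the gain from node $k$ to node $i$, and paths are listed from receiver to source. The *gain* of a node sequence $(i_0,\ldots,i_\ell)$ is $\gamma_{i_0i_1}\cdots\gamma_{i_{\ell-1}i_\ell}$.

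The inverters form the node set $\mathcal V=\{1,\ldots,n\}$, $n\ge2$. Node $i$ has neighbor set $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$, line susceptances $B_{ik}$ for $k\in\mathcal N_i$, and self-susceptance $B_{ii}$. Its voltage magnitude obeys the droop law

$$
\tau_{\mathrm Q_i}\dot V_i=-V_i+V_i^{\rm d}-k_{\mathrm Q_i}(Q_i-Q_i^{\rm d}),
$$

where $Q_i$ is the reactive power injection, $V_i^{\rm d}$ and $Q_i^{\rm d}$ are setpoints, and $\tau_{\mathrm Q_i},k_{\mathrm Q_i}>0$.

We work under Assumptions 1–4 of [1]. The network is lossless, inductive, and connected. It has a phase-cohesive synchronized operating point with voltages $V_i^{\rm s}>0$. In the linearization about that point, the sines and cosines of the line angles are replaced by $0$ and $1$, respectively. Connectedness makes every $\mathcal N_i$ nonempty.

### 2.2 Decoupled Voltage Subsystem

Under these assumptions, the deviations $\delta V_i=V_i-V_i^{\rm s}$ are governed by the voltage subsystem of [1, Eqs. (27)–(29)]:

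$$
\delta\dot V_i=-\lambda_i\,\delta V_i+\sum_{k\in\mathcal N_i}a_{ik}\,\delta V_k,\qquad i\in\mathcal V, \tag{1}
$$

where

$$
a_{ik}=\frac{k_{\mathrm Q_i}V_i^{\rm s}|B_{ik}|}{\tau_{\mathrm Q_i}},\qquad
\lambda_i=\frac{1+k_{\mathrm Q_i}D_i}{\tau_{\mathrm Q_i}},\qquad
D_i=2|B_{ii}|V_i^{\rm s}-\sum_{k\in\mathcal N_i}|B_{ik}|V_k^{\rm s}. \tag{2}
$$

We abbreviate (1) as $\delta\dot{\boldsymbol V}=\boldsymbol A_{\rm v}\,\delta\boldsymbol V$.

## 3 Cluster-Based Voltage Stability Criterion

We begin with the gains introduced in [1].

**Definition 1** (Node and cluster gains). Suppose that $\lambda_i>0$ for all $i$. At each node $i$, choose weights $\zeta_{ik}>0$, $k\in\mathcal N_i$, with $\sum_{k\in\mathcal N_i}\zeta_{ik}=1$. Set

$$
\gamma_{ik}:=\frac{|a_{ik}|}{\lambda_i\zeta_{ik}}\quad\text{for }k\in\mathcal N_i,\qquad \gamma_{ik}:=0\quad\text{otherwise}. \tag{3}
$$

Let $\mathcal A_1,\ldots,\mathcal A_m$ be any partition of $\mathcal V$ into nonempty clusters. For $\alpha\ne\beta$, let $\bar\gamma_{\alpha\beta}$ be the largest gain of a sequence $(i_0,\ldots,i_\ell)$ of distinct nodes with $\ell\ge1$, $i_0,\ldots,i_{\ell-1}\in\mathcal A_\alpha$, and $i_\ell\in\mathcal A_\beta$.

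**Definition 2** (Cluster indices). The *intra-cluster index* $\mathcal C_\alpha$ is the largest gain of a cycle $(j_1,\ldots,j_r,j_1)$ with $r\ge2$ and distinct $j_1,\ldots,j_r\in\mathcal A_\alpha$. The *inter-cluster index* is $\Omega_\alpha:=\max_{\beta\ne\alpha}\bar\gamma_{\alpha\beta}$.

In [1] the last maximum is restricted to those $\beta$ with $\bar\gamma_{\alpha\beta}>0$, which gives the same value.

### 3.1 Cluster-Based Stability Certification

**Theorem 1** (Cluster-based criterion [1, Theorem 1]). *In the system (1)–(2), let $\tau_{\mathrm Q_i},k_{\mathrm Q_i}>0$ and $1+k_{\mathrm Q_i}D_i>0$ at every node, so that $\lambda_i>0$. Fix any weights and any partition as in Definition 1. Suppose that every cluster $\mathcal A_\alpha$ satisfies*

*(i) the intra-cluster cycle condition $\mathcal C_\alpha<1$, and*

*(ii) the inter-cluster path condition $\Omega_\alpha<1$.*

*Then there are constants $M_{\rm v},\lambda_{\rm v}>0$ such that every solution satisfies*

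$$
\|\delta\boldsymbol V(t)\|_2\le M_{\rm v}\,e^{-\lambda_{\rm v}(t-t_0)}\|\delta\boldsymbol V(t_0)\|_2,\qquad t\ge t_0. \tag{4}
$$

See Section 6.1 for the proof.

**Remark 1** (Scope). The proofs use neither the formulas (2) nor any symmetry or sign of the couplings. All our results therefore hold for any system (1) with real coefficients $a_{ik}$, nonempty sets $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$, and $\lambda_i>0$. This covers the extension in [1, Remark 2]. Singleton clusters give the decentralized criterion $\max_{k}\gamma_{ik}<1$ for all $i$ [1, Corollary 1]. A single cluster gives the centralized cycle criterion [1, Proposition 1], which is now a special case of the theorem rather than a step toward it. △

### 3.2 Interpretation of the Indices

The proof of Theorem 1 uses conditions (i) and (ii) for only one cluster. It therefore says something even when other clusters fail their tests.

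**Corollary 1** (Location of non-decaying modes). *Let $\lambda_i>0$ for all $i$, and fix weights and a partition. Suppose that $\boldsymbol A_{\rm v}\boldsymbol z=s\boldsymbol z$ with $\boldsymbol z\ne\boldsymbol 0$ and $\operatorname{Re}s\ge0$. If $\mathcal A_\alpha$ contains a node at which $|z_i|$ is largest, then $\mathcal C_\alpha\ge1$ or $\Omega_\alpha\ge1$.*

Theorem 1 asserts only that $M_{\rm v}$ and $\lambda_{\rm v}$ exist, but the proof in [1] also produces values for them. Our walk does the same when it is applied to a trajectory instead of an eigenvector.

**Proposition 1** (Explicit constants). *Let $0<\eta<\min_i\lambda_i$ and set $\hat\gamma_{ik}:=\lambda_i\gamma_{ik}/(\lambda_i-\eta)$. Suppose that every cluster satisfies (i) and (ii) with $\hat\gamma$ in place of $\gamma$. Let $P$ be the maximum of $1$ and the $\hat\gamma$-gains of all simple paths that lie within a single cluster. Then every solution of (1) satisfies*

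$$
\|\delta\boldsymbol V(t)\|_\infty\le P\,e^{-\eta(t-t_0)}\|\delta\boldsymbol V(t_0)\|_\infty,\qquad t\ge t_0.
$$

*In particular, (4) holds with $\lambda_{\rm v}=\eta$ and $M_{\rm v}=\sqrt n\,P$.*

The proof is in Section 6.2. Conditions (i) and (ii) are finitely many strict inequalities, so under the hypotheses of Theorem 1 every sufficiently small $\eta>0$ is admissible. For the single-cluster partition, the admissible rates $\eta$ are those used in [1].

### 3.3 Comparison with Earlier Proofs

The first stage of the proof in [1] uses variation of constants, exponentially weighted suprema, and two auxiliary parameters chosen to preserve the cycle inequalities. It then invokes two lemmas on MAX-preserving maps from [2] and a homogeneity argument. The second stage splits each cycle of the network into maximal segments within clusters and bounds each segment by some $\bar\gamma_{\alpha\beta}$.

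The first stage can be shortened by citation. One may use [3, Theorem 4.7] after slightly enlarging the gains, or Brualdi's theorem when $\zeta_{ik}$ is proportional to $|a_{ik}|$. Alternatively, inequality (5) below can be combined with [2, Proposition 2.7]. Each of these routes relies on a network-wide cycle theorem and still needs the second stage.

The proof in Section 6.1 needs neither. It is no more than Brualdi's walk argument for that cycle theorem, with a prescribed starting node and one additional way to stop. It shares one step with [1], the bound of a weighted average by a maximum, which also appears in [3, Lemma 2.1].

## 4 Numerical Example

Consider the following system of the form (1), with parameters $c,d>0$:

$$
\boldsymbol A_{\rm v}=\begin{bmatrix}-1&2&0\\ c&-1&d\\ 0&\tfrac12&-1\end{bmatrix},\qquad \mathcal A_1=\{1,2\},\quad \mathcal A_2=\{3\}.
$$

Uniform weights give $\gamma_{12}=2$, $\gamma_{21}=2c$, $\gamma_{23}=2d$, and $\gamma_{32}=1/2$. Hence $\mathcal C_1=4c$, $\Omega_1=4d$, $\mathcal C_2=0$, and $\Omega_2=1/2$.

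When $2c+d/2=1$, the vector $\boldsymbol z=(2,1,1/2)^\top$ is an eigenvector with eigenvalue $0$. The walk starts at node 1 and moves to node 2. There it compares $\gamma_{21}|z_1|=4c$ with $\gamma_{23}|z_3|=d$ and takes the larger. Both endings occur:

| $(c,d)$ | Walk | Ending | $\mathcal C_1$ | $\Omega_1$ |
|---|---|---|---|---|
| $(0.45,\ 0.2)$ | $(1,2,1)$ | repeated node | $1.8$ | $0.8$ |
| $(0.2,\ 1.2)$ | $(1,2,3)$ | exit from $\mathcal A_1$ | $0.8$ | $4.8$ |

In each row exactly one condition fails, so neither can be dropped from Theorem 1. The starting node also matters. A walk from node 3 leaves $\mathcal A_2$ at once with gain $1/2$ and detects nothing.

## 5 Conclusions

The cluster-based voltage certificate of [1] follows from one inequality for the entries of an eigenvector and one walk from its largest entry. The cycle condition prevents the walk from repeating a node of its cluster, and the path condition prevents it from leaving. Since clusters are finite, no non-decaying mode exists. Like the original theorem, these results are sufficient conditions for the linearized, decoupled voltage subsystem with positive local damping.

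## 6 Appendix (Proofs)

### 6.1 Proof of Theorem 1 and Corollary 1

If all eigenvalues of $\boldsymbol A_{\rm v}$ have negative real part, then (4) follows from the Jordan form. Suppose instead that $\boldsymbol A_{\rm v}\boldsymbol z=s\boldsymbol z$ with $\boldsymbol 0\ne\boldsymbol z\in\mathbb C^n$ and $\operatorname{Re}s\ge0$, and put $u_i:=|z_i|$. Row $i$ reads $(s+\lambda_i)z_i=\sum_{k\in\mathcal N_i}a_{ik}z_k$. Since $|s+\lambda_i|\ge\lambda_i>0$ and $|a_{ik}|=\lambda_i\zeta_{ik}\gamma_{ik}$, and since the weights sum to one,

$$
u_i\le\sum_{k\in\mathcal N_i}\zeta_{ik}\gamma_{ik}u_k\le\max_{k\in\mathcal N_i}\gamma_{ik}u_k. \tag{5}
$$

Let $i_0$ be a node at which $u_i$ is largest, and let $\mathcal A_\alpha$ be its cluster. Given $i_\nu$, let $i_{\nu+1}\in\mathcal N_{i_\nu}$ attain the maximum in (5) for $i=i_\nu$. Then $u_{i_\nu}\le\gamma_{i_\nu i_{\nu+1}}u_{i_{\nu+1}}$. As $u_{i_0}>0$, every $u_{i_\nu}$ is positive, and chaining these inequalities gives

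$$
\gamma_{i_pi_{p+1}}\cdots\gamma_{i_{\ell-1}i_\ell}\ \ge\ \frac{u_{i_p}}{u_{i_\ell}},\qquad 0\le p<\ell. \tag{6}
$$

Stop at the first $\ell$ for which $i_\ell$ repeats an earlier node or lies outside $\mathcal A_\alpha$. Such an $\ell$ exists because $\mathcal A_\alpha$ is finite, and $i_0,\ldots,i_{\ell-1}$ are distinct nodes of $\mathcal A_\alpha$.

- *Case 1: $i_\ell=i_p$ for some $p<\ell$.* No node is its own neighbor, so $(i_p,\ldots,i_\ell)$ is a simple cycle in $\mathcal A_\alpha$ with at least two nodes. By (6), $\mathcal C_\alpha\ge u_{i_p}/u_{i_\ell}=1$.
- *Case 2: $i_\ell\in\mathcal A_\beta$ with $\beta\ne\alpha$.* The path $(i_0,\ldots,i_\ell)$ is one of those defining $\bar\gamma_{\alpha\beta}$. By (6) with $p=0$ and the choice of $i_0$, we get $\Omega_\alpha\ge u_{i_0}/u_{i_\ell}\ge1$.

This proves Corollary 1. Case 1 contradicts (i) and Case 2 contradicts (ii), which proves Theorem 1. ∎

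### 6.2 Proof of Proposition 1

We use the exponential weighting of [1], followed by the standard sign test for a derivative at a maximum. Fix $T\ge t_0$ and put

$$
y_i(t):=e^{\eta(t-t_0)}\delta V_i(t),\qquad u_i:=\max_{t_0\le t\le T}|y_i(t)|,\qquad b:=\|\delta\boldsymbol V(t_0)\|_\infty .
$$

It suffices to show that $\max_iu_i\le Pb$.

By (1), $\dot y_i=-(\lambda_i-\eta)y_i+\sum_{k\in\mathcal N_i}a_{ik}y_k$. If $u_i>b$, then $y_i^2$ attains its maximum over $[t_0,T]$ at a time later than $t_0$, and $y_i\dot y_i\ge0$ at that time. Hence $(\lambda_i-\eta)u_i^2\le u_i\sum_{k\in\mathcal N_i}|a_{ik}|u_k$. Since $|a_{ik}|=(\lambda_i-\eta)\zeta_{ik}\hat\gamma_{ik}$, we obtain

$$
u_i\le\max_{k\in\mathcal N_i}\hat\gamma_{ik}u_k\qquad\text{whenever }u_i>b. \tag{7}
$$

Let $i_0$ maximize $u_i$. If $u_{i_0}\le b$, we are done because $P\ge1$. Otherwise, run the walk of Section 6.1 from $i_0$, using (7) in place of (5), for as long as the current node satisfies $u_i>b$. Every visited node has $u_i>0$, and (6) holds with $\hat\gamma$ in place of $\gamma$.

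By Cases 1 and 2 and the hypothesis on $\hat\gamma$, no step can repeat a node or leave the cluster of $i_0$. The walk therefore ends, after a simple path within that cluster, at a node $i_\ell$ with $u_{i_\ell}\le b$. Now (6) with $p=0$ gives $u_{i_0}\le Pu_{i_\ell}\le Pb$.

The Euclidean estimate follows from $\|\cdot\|_\infty\le\|\cdot\|_2\le\sqrt n\,\|\cdot\|_\infty$. ∎
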